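# Trading Unlabeled Data for Random Features: Minimax Rates of One-Shot Averaging up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for distributed learning with random features impose one condition on the number of partitions and a separate one on the number of features. We show that the optimal conditions are coupled. We consider $m$ machines that share $M$ bounded random features, hold $N/m$ labels among $n^*$ inputs each, and average weight vectors computed by arbitrary local rules. For well-specified regression with regularity $r\in[1/2,1]$ and capacity exponent $\gamma\in(0,1]$, we determine the worst-case risk of the best such scheme up to logarithmic factors. It contains the term $M^{-1}(n^*)^{-\theta}$, where $\theta=(1-\gamma)\min\{1,(2r-1)/\gamma\}$. For features satisfying the most favorable compatibility condition, $\theta$ is replaced by $1-\gamma$, and the lower bound holds for Gaussian random Fourier features. When $r>1/2$ and $\gamma<1$, a new local rule, which evaluates the exact kernel on local data, attains the optimal rate with polynomially fewer features than the known counts, provided $n^*$ polynomially exceeds $N^{1/(2r+\gamma)}$.

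## 1 Introduction

Kernel methods are accurate but expensive. Two standard remedies are to divide the sample among machines and average the results [4], and to replace the kernel by random features [5]. Li, Liu and Wang [1] combined them. They gave conditions under which the combination keeps the optimal rate $N^{-2r/(2r+\gamma)}$ of kernel ridge regression (KRR) [7]. They used unlabeled data to allow more partitions and data-dependent features to allow fewer features. In their bounds the two improvements do not interact: the feature count is that of Rudi and Rosasco [3], whatever the number of partitions or unlabeled inputs.

In this paper, we ask how far these results can be improved if the shared features and the averaging step are kept but the local computation is arbitrary. Write
$$s=2r-1,\qquad \theta=(1-\gamma)\min\{1,s/\gamma\}.$$
For bounded features and well-specified problems with $r\in[1/2,1]$ and $\gamma\in(0,1]$, the best worst-case risk is, up to logarithms,
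$$N^{-\frac{2r}{2r+\gamma}}+\frac1{(n^*)^{2r}}+\frac1{M\,(n^*)^{\theta}}+\frac1{M^{1+s(1-\gamma)}}.\tag{1}$$
Under the compatibility condition that models data-dependent features, the last two terms become $M^{-1}(n^*)^{-(1-\gamma)}$ and $M^{-1/\gamma}$.

The third term is the main finding. A small model must choose its weights so that the errors of its features cancel on the inputs that occur. On inputs too rare for one machine to see, averaging cannot achieve this cancellation, even if all machines together see them many times. Unlabeled data make more inputs visible, and so they can replace features.

**Table 1.** Requirements for the optimal rate, ignoring logarithms. Here $\bar N=N^{1/(2r+\gamma)}$ and $\vee$ is the maximum. The last row is sufficient, and necessary in the worst case for every averaging scheme.

| Result | Inputs per machine $n^*$ | Features $M$, general | Features $M$, compatible |
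|---|---|---|---|
| One machine [3] | $N$ | $\bar N^{2r-s(1-\gamma)}$ | $\bar N^{2r-(1-\gamma)}$ |
| Distributed [1] | $\bar N^{1+\gamma}$ | $\bar N^{2r-s(1-\gamma)}$ | $\bar N^{2r-(1-\gamma)}$ |
| Distributed [2] | $\bar N$ | $\bar N^{2r-s(1-\gamma)}$ | $\bar N^{2r-(1-\gamma)}$ |
| Theorems 1–3 | $\bar N$ | $\bar N^{2r}(n^*)^{-\theta}\vee\bar N^{\frac{2r}{1+s(1-\gamma)}}$ | $\bar N^{2r}(n^*)^{-(1-\gamma)}\vee\bar N^{2r\gamma}$ |

**Related works and comparison.** Unlabeled data entered distributed KRR in [6]. Larger numbers of partitions were obtained in [8] for kernel methods and in [2, 9] with random features. Recent extensions to other spectral methods, misspecification and heavy tails [10, 11] keep the feature counts of [3] in our range of $r$. Sharp rates for centralized ridge regression with concentrated features are given in [12]. Bach [13] proved upper and lower bounds for approximating an RKHS ball by random features, which correspond to the last term of (1) and its compatible version at $r=1/2$. Limits on averaging particular local estimators appear in [14, 15]. To our knowledge, neither the coupling term nor the change of $\theta$ at $2r-1=\gamma$ was known. We prove the other terms as well, so that the characterization is complete.

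Several ingredients are borrowed:

- Compressing a model with unlabeled data goes back to [16].
- Subtracting an approximant before sampling is the control-variate device used by Makovoz [17]. See [23] for recent work on error cancellation in random features.
- Our surrogates are fitted by the $p$-norm algorithm [18, 19], and Lemma 5 adapts the leave-one-out argument of [20].
- Lemma 7 uses polynomial extrapolation in the spirit of lower bounds for unseen species [21].

## 2 Distributed Learning with Random Features

### 2.1 Random Features and Local Samples

Let $\rho$ be a distribution on $\mathbb R^d\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$.

A feature model is a probability measure $\pi$ on a Borel subset $\Omega$ of a Euclidean space, together with functions $\psi_\omega=\psi(\cdot,\omega)$. Its kernel is $K(x,x')=\int\psi_\omega(x)\psi_\omega(x')\,d\pi(\omega)$. The shared features are $\psi_{\omega_1},\dots,\psi_{\omega_M}$, with the $\omega_i$ drawn independently from $\pi$.

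Machine $j$ holds a sample $D_j^*$ of $n=N/m\ge1$ labeled examples from $\rho$ and $n^*-n\ge0$ unlabeled inputs from $\rho_X$. All draws are independent. We put $N^*=mn^*$ and assume $n^*,M\ge2$.

### 2.2 Averaging Schemes

**Definition 1.** In an *averaging scheme*, machine $j$ returns a function $\hat f_j$ in the span of the shared features, and the output is $\hat f=\frac1m\sum_j\hat f_j$. The weights of $\hat f_j$ are any measurable function of $D_j^*$, of $\omega_1,\dots,\omega_M$, and of a random seed independent of the data and the features. The rule may depend on $j$, on the feature model, and on all sizes and constants.

The estimators of [1] are averaging schemes. So are local bias corrections, nonlinear local rules, and averages with fixed unequal weights.

### 2.3 Local KRR with Control Variates (KRR-DC-CV)

Each machine splits its inputs into $x_1,\dots,x_u$ and $x'_1,\dots,x'_T$, where $u=\lceil n^*/2\rceil$ and $T=\lfloor n^*/2\rfloor$. The first $n_1=\min\{n,u\}$ inputs carry labels, and any other labels are ignored. Below, $\kappa$ bounds the features.

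**Step 1: fit.** As in [6], set $y_i^*=(u/n_1)y_i$ for $i\le n_1$ and $y_i^*=0$ otherwise. With $\mathbf K$ the kernel matrix of $x_1,\dots,x_u$, put
$$\hat v(\omega)=\sum_{i\le u}\big[(\mathbf K+\lambda uI)^{-1}\mathbf y^*\big]_i\,\psi_\omega(x_i),\qquad 
\lambda=N^{-\frac1{2r+\gamma}}\vee\frac{160\kappa^2\log 2u}{u}.$$
The local KRR estimator is $\int\hat v(\omega)\psi_\omega\,d\pi(\omega)$.

**Step 2: learn surrogates.** Let $k=\lfloor M/2\rfloor$ and $\varphi=(\psi_{\omega_1},\dots,\psi_{\omega_k})$. Any other feature $\psi_\omega$ can be regressed on $\varphi$ without labels. Set $p=2+2\log k$, $\Theta(z)=\frac12\|z\|_p^2$ and $\eta=1/(\mathrm e\kappa^2(p-1))$. Starting from $z_0=0$, compute for $t=1,\dots,T$
$$c_t=\nabla\Theta(z_{t-1}),\qquad z_t=z_{t-1}+\eta\big(\psi_\omega(x'_t)-\langle c_t,\varphi(x'_t)\rangle\big)\varphi(x'_t).$$
The surrogate of $\psi_\omega$ is $\tilde\psi_\omega=\langle\frac1T\sum_tc_t,\varphi\rangle$.

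**Step 3: compress.** Draw $\omega'_1,\dots,\omega'_{n^*}$ privately from $\pi$ and return
$$\hat f_j=\frac1{M-k}\sum_{i>k}\hat v(\omega_i)\big(\psi_{\omega_i}-\tilde\psi_{\omega_i}\big)+\frac1{n^*}\sum_{i\le n^*}\hat v(\omega'_i)\,\tilde\psi_{\omega'_i}.$$

This function lies in the span of the shared features, so the message has $M$ coordinates. Counting an evaluation of $K$ or $\psi$ as one operation, the local time is $\mathcal O(n^*M^2+(n^*)^3)$. Our gains concern model size and message length, and we claim no gain in time.

## 3 Main Results

Let $L=\int\psi_\omega\otimes\psi_\omega\,d\pi(\omega)$ be the integral operator of $K$ on $L^2(\rho_X)$. Its effective dimension is $\mathcal N(t)=\operatorname{Tr}\,(L+tI)^{-1}L$.

**Assumption 1 (Bounded features).** The map $\psi$ is continuous and $|\psi|\le\kappa$, where $\kappa\ge1$.

**Assumption 2 (Moment).** $\mathbb E[y^2\mid x]\le\sigma^2$ almost surely.

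**Assumption 3 (Capacity).** For some $\gamma\in(0,1]$, $\mathcal N(t)\le Q^2t^{-\gamma}$ for all $t>0$.

**Assumption 4 (Regularity).** For some $r\in[1/2,1]$, $f_\rho=L^rg$ with $\|g\|_\rho\le R$.

Assumption 2 is weaker than the moment condition of [1]. Assumption 4 concerns $f_\rho$ itself, as in [2], whereas [1] states it for the best predictor in the RKHS.

The symbol $\lesssim$ hides only the constants in the assumptions. Expectations include the data, the features and the seeds. We write $\Lambda=\log(N^*M)$.

### 3.1 General Result

Define
$$\mathcal T_1=\frac1{(n^*)^{2r}}+\frac1{M(n^*)^{\theta}}+\frac1{M^{1+s(1-\gamma)}}.$$

**Theorem 1.** *Under Assumptions 1–4, KRR-DC-CV satisfies*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\lesssim N^{-\frac{2r}{2r+\gamma}}+\Lambda^2\,\mathcal T_1 .$$

One fixed feature model shows that this is sharp. The *gated Fourier features* on $\mathbb R^2$ are
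$$\psi\big(x,(w,b,U)\big)=\sqrt{2/c_0}\,\cos(wx_1+b)\,\min\{1,(U-x_2)_+\}.$$
Here $w$ is standard normal, $b$ is a uniform phase, $U$ is standard exponential, and the three are independent. The constant is $c_0=\mathbb E\min\{1,U\}^2=2-4/\mathrm e$. Assumption 1 holds with $\kappa=2$.

**Theorem 2.** *Use gated Fourier features, and fix $r\in[1/2,1]$ and $\gamma\in(0,1]$. For all $N,m,n^*,M$ and every averaging scheme, some $\rho$ with $|y|\le1$ satisfies Assumptions 2–4 with $\sigma=1$ and $Q=R=2$, and has*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\gtrsim N^{-\frac{2r}{2r+\gamma}}+\frac{\mathcal T_1}{\log^5(2m)}.$$

### 3.2 Compatible Random Features

Following [1, 3], we model data-dependent sampling by a condition on the feature law, and we do not count the cost of finding that law.

**Assumption 5 (Compatibility).** $\sup_\omega\|(L+tI)^{-1/2}\psi_\omega\|_\rho^2\le Ft^{-\gamma}$ for all $t>0$.

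This is the favorable case $\alpha=\gamma$ of [1]. Their case $\alpha=1$ is Section 3.1. Define
$$\mathcal T_2=\frac1{(n^*)^{2r}}+\frac1{M(n^*)^{1-\gamma}}+\frac1{M^{1/\gamma}}.$$

**Theorem 3.** *(a) Under Assumptions 1–5, KRR-DC-CV satisfies*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\lesssim N^{-\frac{2r}{2r+\gamma}}+\Lambda^{2/\gamma}\,\mathcal T_2 .$$
*(b) Use the features $\sqrt2\cos(\langle w,x\rangle+b)$ of the Gaussian kernel $\mathrm e^{-\|x-x'\|^2/2}$ on $\mathbb R^d$, for any $d\ge1$. Fix $r\in[1/2,1]$ and $\gamma\in(0,1]$. For all $N,m,n^*,M$ and every averaging scheme, some $\rho$ with $|y|\le1$ satisfies Assumptions 2–5 with $\sigma=1$, $Q=R=2$ and $F=16$, and has*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\gtrsim N^{-\frac{2r}{2r+\gamma}}+\frac{\mathcal T_2}{\log^5(2m)}.$$

**Remark 1.** These are worst-case bounds. The hard distributions depend on $N,m,n^*,M$, and the diameter of their supports is not uniformly bounded. Those that produce the coupling term have noiseless labels.

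### 3.3 Fewer Random Features Using Unlabeled Data

**Corollary 1.** *Let $n^*\asymp\bar N^{\beta_1}$ and $M\asymp\bar N^{\beta_2}$ as $N\to\infty$. For an averaging scheme to attain $\mathcal O(N^{-2r/(2r+\gamma)})$ uniformly over the class in Theorem 2, it is necessary that*
$$\beta_1\ge1,\qquad\beta_2\ge(2r-\beta_1\theta)\vee\frac{2r}{1+s(1-\gamma)}.$$
*For the class in Theorem 3(b), it is necessary that*
$$\beta_1\ge1,\qquad\beta_2\ge\big(2r-\beta_1(1-\gamma)\big)\vee2r\gamma .$$
*If the inequalities are strict, KRR-DC-CV attains this rate under Assumptions 1–4 and 1–5, respectively.*

This describes how far the feature exponents of [1] can be improved by averaging schemes.

- If $r=1/2$ or $\gamma=1$, neither exponent can be improved, with any amount of unlabeled data.
- Otherwise both can be improved whenever $\beta_1>1$. This covers the whole range $\beta_1\ge1+\gamma$ treated in [1].
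- At the smallest local sample size, $\beta_1=1$, the compatible exponent cannot be improved. Neither can the general exponent when $r=1$.

For the second claim, note that $\theta\ge s(1-\gamma)$ and $(1+s\gamma)(1+s(1-\gamma))=2r+s^2\gamma(1-\gamma)$. Also $2r-(1-\gamma)-2r\gamma=s(1-\gamma)$.

## 4 Sketch of Proof

Write $f_\rho=\int v(\omega)\psi_\omega\,d\pi(\omega)$, with $v$ as in Appendix A. Put $\zeta=1/(2\eta T)$, so that $\zeta\asymp(\log M)/n^*$. The difficulty of learning the single feature $\psi_\omega$ is measured by
$$J(\omega)=\mathbb E\min_{c\in\mathbb R^k}\Big\{\|\psi_\omega-\langle c,\varphi\rangle\|_\rho^2+\zeta\|c\|_1^2\Big\}\le\kappa^2,$$
where the expectation is over $\omega_1,\dots,\omega_k$.

**Lemma 1.** *Under Assumptions 1–4, KRR-DC-CV satisfies*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\lesssim\lambda^{2r}+\frac{\lambda^{s}}M\sup_\omega J(\omega)+\frac1M\int v^2J\,d\pi .$$

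The last term explains $\theta$. Consider a set of features of probability $q$. It carries at most about $q^s$ of the mass of $v^2$. For large $M$, the $\ell_1$ penalty makes the average of $J$ on this set at most about $\min\{1,q^{-\gamma}(n^*)^{\gamma-1}\}$, simultaneously for all such sets. The product is largest at $q=1$ when $s\ge\gamma$, and at $q=(n^*)^{1-1/\gamma}$ when $s<\gamma$.

For the lower bound, we place the signal on one heavy input and hide many light inputs at random positions. Any predictor built from few features that fits the heavy input is nonzero at a typical position. Lemma 7 shows that an average cannot remove this error at an input of unknown mass below $1/(8n^*)$, apart from logarithmic factors.

## 5 An Example

Take $r=1$ and $\gamma=1/2$, so the optimal rate is $N^{-4/5}$, and ignore logarithms. The bounds of [1, 2] ask for $N^{3/5}$ features in both settings. Our results require
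$$M\sqrt{n^*}\gtrsim N^{4/5}.$$

Fix $m=N^{3/5}$ machines. Without unlabeled data, every averaging scheme needs $N^{3/5}$ features in the worst case, even for Gaussian Fourier features. With $N^*=N^{17/15}$ inputs, $N^{8/15}$ features suffice under Assumptions 1–4. With $N^*=N^{7/5}$ inputs, $N^{2/5}$ features suffice under Assumptions 1–5. In both settings, further unlabeled data give no further polynomial gain.

## 6 Conclusion

For well-specified problems with $r\in[1/2,1]$ and $\gamma\in(0,1]$, we characterized one-shot averaging over shared bounded random features up to logarithms. Partitions, features and unlabeled data lie on a common trade-off. Three questions remain open here: (a) the exact logarithmic factors; (b) compatibility exponents strictly between $\gamma$ and $1$; (c) aggregation rules other than averaging, to which our coupling lower bound does not apply.

---

# Supplementary Materials

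## A Preliminary Definitions

Let $H=L^2(\pi)$, with norm $\|\cdot\|$, and let $\Phi(x)=\psi(x,\cdot)\in H$. Define $S:H\to L^2(\rho_X)$ by $S\xi=\int\xi(\omega)\psi_\omega\,d\pi(\omega)$. Then $L=SS^*$, and $C=S^*S=\mathbb E\,\Phi(x)\otimes\Phi(x)$ has the same nonzero eigenvalues as $L$. By the polar decomposition of $S$, Assumption 4 gives
$$f_\rho=Sv,\qquad v=C^{s/2}h,\qquad\|h\|\le R .$$

For an operator $A$ we write $A_t=A+tI$. We put
$$\|\xi\|_\lambda^2=\|C_\lambda^{1/2}\xi\|^2=\|S\xi\|_\rho^2+\lambda\|\xi\|^2.$$
The choice of $\lambda$ ensures $1/u\le\lambda\lesssim1$ and $\lambda^{-\gamma}/N\le\lambda^{2r}$.

We use the matrix Bernstein inequality of [22]. Let $X_1,\dots,X_u$ be i.i.d. centered symmetric matrices with $\lambda_{\max}(X_i)\le1$, $\|\mathbb EX_i^2\|\le B$ and $\operatorname{Tr}\mathbb EX_i^2\le B^2$. Then for $\tau>0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\frac1u\sum_iX_i\Big)>\sqrt{\frac{2B\tau}u}+\frac\tau{3u}\Big)\le\frac{B\tau}{\mathrm e^\tau-\tau-1}.\tag{2}$$
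It extends to compact operators on a separable Hilbert space by compressing to increasing finite-dimensional subspaces.

**Lemma 2.** *Let $a\ge1$ and $t>0$. Let $z_1,\dots,z_u$ be i.i.d. bounded vectors in a separable Hilbert space, with $\Sigma=\mathbb E\,z_1\otimes z_1$ and $\hat\Sigma=\frac1u\sum_iz_i\otimes z_i$. Suppose that almost surely*
$$\|\Sigma_t^{-1/2}z_1\|^2\le B:=\frac{u}{32(a+1)\log2u}.$$
*Then $\Sigma_t\preceq2\hat\Sigma_t$ except with probability $C_au^{-a}$, where $C_a$ depends only on $a$.*

*Proof.* By enlarging $C_a$ we may assume $B\ge1$. The operators $X_i=\Sigma_t^{-1/2}(\Sigma-z_i\otimes z_i)\Sigma_t^{-1/2}$ satisfy $X_i\preceq I$ and $\mathbb EX_i^2\preceq B\,\Sigma_t^{-1}\Sigma$. Since $\operatorname{Tr}\Sigma_t^{-1}\Sigma\le B$, inequality (2) applies.

Take $\tau=u/(16B)\ge3$. The threshold in (2) is at most $8^{-1/2}+1/48<1/2$. The probability is at most $B\mathrm e^{-\tau/2}\le u^{-a}$. Off this event, $\Sigma-\hat\Sigma\preceq\Sigma_t/2$, which is the claim. ∎

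## B Error Decomposition

**Lemma 3.** *Let $\bar v=\mathbb E\hat v$. Then $\|\bar v-v\|_\lambda^2\lesssim\lambda^{2r}$ and $\mathbb E\|\hat v-v\|_\lambda^2\lesssim\lambda^{2r}+\lambda^{-\gamma}/n$.*

*Proof.* Put $\hat C=\frac1u\sum_{i\le u}\Phi(x_i)\otimes\Phi(x_i)$ and $\hat b=\frac1{n_1}\sum_{i\le n_1}y_i\Phi(x_i)$. Then $\hat v=\hat C_\lambda^{-1}\hat b$. Let $\tilde v=\hat C_\lambda^{-1}\hat Cv$. The vector $\mathbb E[\hat C_\lambda^{-1}f_\rho(x_i)\Phi(x_i)]$ does not depend on $i\le u$, so $\mathbb E\tilde v=\bar v$.

By Lemma 2 with $a=4$, the event $E=\{C_\lambda\preceq2\hat C_\lambda\}$ fails with probability $\lesssim u^{-4}$. On $E$ we have $\|\hat C_\lambda^{-1}\xi\|_\lambda\le2\|C_\lambda^{-1/2}\xi\|$ for all $\xi$. Hence, on $E$,
$$\|\tilde v-v\|_\lambda\le2\lambda\|C_\lambda^{-1/2}v\|\le2R\lambda^r,\qquad
\|\hat v-\tilde v\|_\lambda\le2\|C_\lambda^{-1/2}(\hat b-\hat Cv)\| .$$
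Both $\hat b$ and $\hat Cv$ are averages of at least $n/2$ i.i.d. vectors with mean $Cv$. After applying $C_\lambda^{-1/2}$, each such vector has second moment at most $\sigma^2\mathcal N(\lambda)$. So $\mathbb E[\|\hat v-\tilde v\|_\lambda^2\mathbf 1_E]\lesssim\lambda^{-\gamma}/n$.

The event $E$ depends only on the inputs. We always have $\|\tilde v\|\le\|v\|\lesssim1$ and $\mathbb E[\|\hat v\|^2\mid x_1,\dots,x_u]\le\kappa^2\sigma^2\lambda^{-2}$. Thus the complement of $E$ contributes $\lesssim u^{-4}\lambda^{-2}\lesssim\lambda^{2r}$ to both squared errors. This proves the second claim. The first follows from $\|\bar v-v\|_\lambda^2\le\mathbb E\|\tilde v-v\|_\lambda^2$. ∎

**Lemma 4.** *For every fixed $\omega$, $\mathbb E\|\psi_\omega-\tilde\psi_\omega\|_\rho^2\le4J(\omega)$.*

*Proof.* This is the standard analysis of the $p$-norm algorithm [18, 19]. Condition on $\varphi$ and fix $c\in\mathbb R^k$. Write
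$$\varphi_t=\varphi(x'_t),\qquad d_t=\psi_\omega(x'_t)-\langle c_t,\varphi_t\rangle,\qquad\bar d_t=\psi_\omega(x'_t)-\langle c,\varphi_t\rangle.$$
For $p\ge2$, $\Theta(z+z')\le\Theta(z)+\langle\nabla\Theta(z),z'\rangle+\frac{p-1}2\|z'\|_p^2$. Also $\|\varphi_t\|_p^2\le\mathrm e\kappa^2$. Therefore
$$\Theta(z_T)\le\eta\sum_td_t\langle c_t,\varphi_t\rangle+\frac\eta2\sum_td_t^2 .$$
On the other hand, $\eta\sum_td_t\langle c,\varphi_t\rangle=\langle c,z_T\rangle\le\frac12\|c\|_1^2+\Theta(z_T)$. Since $\langle c-c_t,\varphi_t\rangle=d_t-\bar d_t$, we get
$$\frac12\sum_td_t^2\le\sum_td_t\bar d_t+\frac{\|c\|_1^2}{2\eta}.$$
Using $d_t\bar d_t\le d_t^2/4+\bar d_t^2$ gives
$$\frac1T\sum_td_t^2\le4\Big(\frac1T\sum_t\bar d_t^2+\zeta\|c\|_1^2\Big).$$
Take expectations, noting that $c_t$ is independent of $x'_t$, and apply Jensen's inequality to the average of the $c_t$. Then minimize over $c$ and average over $\varphi$. ∎

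**Proof of Lemma 1.** With the surrogates of machine $j$, define for $\xi\in H$
$$P_j\xi=\frac1{M-k}\sum_{i>k}\xi(\omega_i)(\psi_{\omega_i}-\tilde\psi_{\omega_i})+\int\xi(\omega)\tilde\psi_\omega\,d\pi(\omega).$$
The map $P_j$ is linear in $\xi$ and independent of $\hat v_j$. Given the surrogates, $P_j\xi-S\xi$ is the error of a Monte Carlo estimate of $\int\xi(\omega)(\psi_\omega-\tilde\psi_\omega)\,d\pi(\omega)$ from at least $M/2$ draws. By Lemma 4,
$$\mathbb E\|P_j\xi-S\xi\|_\rho^2\le\frac8M\int\xi^2J\,d\pi\le8\bar J\|\xi\|^2,\qquad\bar J:=\frac1M\sup_\omega J(\omega).\tag{3}$$
Decompose
$$\hat f-f_\rho=\frac1m\sum_j(\hat f_j-P_j\hat v_j)+\frac1m\sum_jP_j(\hat v_j-\bar v)+\frac1m\sum_j(P_j\bar v-S\bar v)+S(\bar v-v).$$
We bound the second moment of each of the four parts.

*Private sampling error.* Given the data and shared features, the summands are independent and centered. Lemma 4 gives $\mathbb E\|\tilde\psi_\omega\|_\rho^2\le10\kappa^2$, and the surrogates are independent of $\hat v_j$. By Lemma 3, this part is
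$$\lesssim\frac{\mathbb E\|\hat v_1\|^2}{mn^*}\lesssim\frac1N+\frac{\lambda^{-\gamma}}{Nn^*\lambda}\lesssim\lambda^{2r}.$$

*Variance.* Given the shared features and all second blocks, the summands are independent and centered. By (3) and Lemma 3, this part is
$$\lesssim\frac{1+\bar J/\lambda}m\,\mathbb E\|\hat v_1-\bar v\|_\lambda^2\lesssim\lambda^{2r}+\bar J\lambda^s .$$

*Compression error.* By convexity and (3), this part is
$$\lesssim\frac1M\int v^2J\,d\pi+\bar J\|\bar v-v\|^2\lesssim\frac1M\int v^2J\,d\pi+\bar J\lambda^s.$$

*Bias.* This part is $\lesssim\lambda^{2r}$ by Lemma 3. ∎

## C Bounding the Terms

### C.1 Upper Bounds

**Lemma 5.** *Under Assumptions 1–4, every measurable $A\subset\Omega$ with $\pi(A)=q>0$ satisfies*
$$\int_AJ\,d\pi\lesssim(\zeta q+1/M)^{1-\gamma},\qquad\int_Av^2\,d\pi\lesssim q^s .$$

*Proof.* Draw $\omega_0$ from $\pi$ independently of $\omega_1,\dots,\omega_k$. For $0\le i\le k$ put $z_i=\mathbf 1_A(\omega_i)\psi_{\omega_i}$, and let $G$ be the Gram matrix of these functions. Define
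$$\nu=\kappa^2+\zeta\,\#\{0\le i\le k:\omega_i\in A\},\qquad
J_0=\min_{c\in\mathbb R^k}\Big\{\Big\|z_0-\sum_{i\ge1}c_iz_i\Big\|_\rho^2+\nu\|c\|_2^2\Big\}.$$
The minimizer vanishes at indices with $\omega_i\notin A$, so it satisfies $\zeta\|c\|_1^2\le\nu\|c\|_2^2$. Hence $\int_AJ\,d\pi\le\mathbb EJ_0$.

The Schur complement formula gives $[G_\nu^{-1}]_{00}=1/(J_0+\nu)$. Since $J_0\le\kappa^2\le\nu$,
$$[\nu GG_\nu^{-1}]_{00}=\frac{\nu J_0}{J_0+\nu}\ge\frac{J_0}2 .$$
Let $W=\sum_{i=0}^kz_i\otimes z_i$, which has the same nonzero eigenvalues as $G$. Because $\nu$ is symmetric in $\omega_0,\dots,\omega_k$, exchangeability gives
$$\mathbb EJ_0\le\frac2{k+1}\,\mathbb E\operatorname{Tr}\big(\nu WW_\nu^{-1}\big).$$

Put $t=\mathbb E\nu/(k+1)=\kappa^2/(k+1)+\zeta q$. Let $\mu_i$ be the eigenvalues of $L$, and let $\Pi$ be its spectral projection on eigenvalues above $t$. The operator $\nu WW_\nu^{-1}$ is dominated by both $\nu I$ and $W$. Its trace is therefore at most $\nu\operatorname{rank}\Pi+\operatorname{Tr}(I-\Pi)W$. As $\mathbb EW\preceq(k+1)L$,
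$$\mathbb EJ_0\le2\sum_i\min\{t,\mu_i\}\le4t\,\mathcal N(t)\le4Q^2t^{1-\gamma}.$$

For the second claim, let $\xi$ be a unit vector of $H$ supported on $A$. Then $\langle\xi,C\xi\rangle=\|S\xi\|_\rho^2\le\kappa^2q$. Jensen's inequality for the spectral measure gives
$$\langle\xi,v\rangle^2\le R^2\langle\xi,C^s\xi\rangle\le R^2(\kappa^2q)^s.$$
Take the supremum over $\xi$. ∎

**Lemma 6.** *(a) Under Assumptions 1–4,*
$$\int v^2J\,d\pi\lesssim\Lambda^2\big((n^*)^{-\theta}+M^{-s(1-\gamma)}\big).$$
*(b) Under Assumptions 1–5,*
$$\sup_\omega J(\omega)\lesssim\Lambda^{1/\gamma}\big((n^*)^{\gamma-1}+M^{1-1/\gamma}\big).$$

*Proof.* (a) For $y>0$ let $q=\pi(J>y)$. Lemma 5 gives $yq\lesssim(\zeta q)^{1-\gamma}+M^{\gamma-1}$, so
$$q\lesssim(\zeta^{1-\gamma}/y)^{1/\gamma}+M^{\gamma-1}/y .$$
By the layer-cake formula and the second part of Lemma 5,
$$\int v^2J\,d\pi=\int_0^{\kappa^2}\!\int_{\{J>y\}}v^2\,d\pi\,dy\lesssim\int_0^{\kappa^2}\Big(\min\{1,\zeta^{1-\gamma}/y\}^{s/\gamma}+\min\{1,M^{\gamma-1}/y\}^{s}\Big)dy .$$
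For fixed $\beta\ge0$ and any $\delta>0$,
$$\int_0^{\kappa^2}\min\{1,\delta/y\}^\beta\,dy\lesssim\delta^{\min\{1,\beta\}}\log(\mathrm e+1/\delta).$$
Apply this to both terms and use $\zeta\asymp(\log M)/n^*$.

(b) Let $L_k=\frac1k\sum_{i\le k}\psi_{\omega_i}\otimes\psi_{\omega_i}$. Choose $t_0\asymp(\log(2k)/k)^{1/\gamma}$ so that $Ft_0^{-\gamma}$ equals the bound $B$ of Lemma 2 for $k$ vectors and $a=1/\gamma$. Put $t=t_0+\zeta$. Except with probability $\lesssim k^{-1/\gamma}$, we have $L+tI\preceq2(L_k+tI)$.

Since $\zeta\|c\|_1^2\le tk\|c\|_2^2$, on this event the minimum defining $J$ is at most
$$\min_c\big\{\|\psi_\omega-\langle c,\varphi\rangle\|_\rho^2+tk\|c\|_2^2\big\}=t\big\langle\psi_\omega,(L_k+tI)^{-1}\psi_\omega\big\rangle_\rho\le2Ft^{1-\gamma}.$$
Off the event it is at most $\kappa^2$. The claim follows. ∎

### C.2 Averaging at a Rare Input

From now on, set
$$\ell=\lceil\log2m\rceil,\qquad t_l=\frac{l^2}{8n^*\ell^2}\quad(l=0,\dots,\ell).$$

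**Lemma 7.** *Let $\rho^{(0)},\mu,\mu'$ be finitely supported distributions of $(x,y)$ with $\rho^{(0)}\ge\mu'/2$. Let $\mathbb E_l$ denote expectation when the data come from $\rho^{(0)}+t_l(\mu-\mu')$. For any real functions $Y_j$, the average $\bar Y=\frac1m\sum_jY_j(D_j^*)$ satisfies*
$$t_1\,\mathbb E_0\bar Y^2\le32\sum_{l=1}^\ell t_l\,\mathbb E_l\bar Y^2 .$$

*Proof.* Let $\mathsf P_l$ be the law of one local sample. It is a product of $n^*$ factors, each affine in $t_l$ with a slope of total variation norm at most 2. Thus
$$\mathsf P_l=\sum_it_l^i\,\nu_i,\qquad\|\nu_i\|_{TV}\le(2n^*)^i/i!,$$
where the signed measures $\nu_i$ do not depend on $l$. Each factor of $\mathsf P_1$ dominates $1-2t_1$ times the corresponding factor of $\mathsf P_0$. Since $(1-2t_1)^{n^*}\ge3/4$, we have $\mathsf P_0\le2\mathsf P_1$.

The Lagrange weights for extrapolating from $t_1,\dots,t_\ell$ to $0$ are
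$$\alpha_l=\prod_{1\le j\le\ell,\ j\ne l}\frac{j^2}{j^2-l^2},\qquad|\alpha_l|=\frac{2(\ell!)^2}{(\ell-l)!\,(\ell+l)!}\le2 .$$
In the signed measure $\nu=\mathsf P_0-\sum_{l\ge1}\alpha_l\mathsf P_l$, all powers $i<\ell$ cancel. Therefore
$$\|\nu\|_{TV}\le2\ell\sum_{i\ge\ell}\frac{4^{-i}}{i!}\le\frac83\,4^{-\ell}\le\frac2m,\qquad|\nu|\le4\sum_{l\ge1}\mathsf P_l .$$

Write $g_l=\mathbb E_l\bar Y$ and $h_l=\mathbb E_l\bar Y^2$. Regard $Y=\frac1m\sum_jY_j$ as a function of a single local sample. Its mean under $\mathsf P_l$ is $g_l$. By convexity and the independence of the machines,
$$\operatorname{Var}_lY\le\frac1m\sum_j\operatorname{Var}_lY_j=m\operatorname{Var}_l\bar Y.$$
Hence $\int Y^2\,d\mathsf P_l\le mh_l$. The Cauchy–Schwarz inequality now gives
$$\Big(\int Y\,d\nu\Big)^2\le\|\nu\|_{TV}\int Y^2\,d|\nu|\le8\sum_{l\ge1}h_l,\qquad
\Big(\sum_{l\ge1}\alpha_lg_l\Big)^2\le7\sum_{l\ge1}l^2h_l .$$
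Since $g_0=\sum_{l\ge1}\alpha_lg_l+\int Y\,d\nu$, we obtain $g_0^2\le30\sum_{l\ge1}l^2h_l$.

Finally, $\mathsf P_0\le2\mathsf P_1$ implies $\operatorname{Var}_0Y_j\le2\operatorname{Var}_1Y_j$ for each $j$. So $\operatorname{Var}_0\bar Y\le2h_1$. Adding the two bounds and using $t_l=l^2t_1$ finishes the proof. ∎

Conditioning on the shared features and the seeds shows that Lemma 7 applies to $\bar Y=\hat f(z)-a$, for any averaging scheme and any fixed $z$ and $a$.

### C.3 Hard Distributions

Our distributions live on a finite set $Z$ of points with spacing $\Delta$.

- For gated features and $q\in(0,1]$, the points are $(i\Delta,\log(1/q))$.
- For Gaussian Fourier features, the points are $(i\Delta,0,\dots,0)$, and we use only $q=1$.

In both cases the kernel matrix of $Z$ is $\big(q\,\mathrm e^{-(i-j)^2\Delta^2/2}\big)_{ij}$, which tends to $qI$ as $\Delta\to\infty$. Let $V\subset\mathbb R^Z$ be the span of the shared features restricted to $Z$. A gated feature vanishes on $Z$ unless $U>\log(1/q)$. So in both cases
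$$\mathbb E\dim V\le qM.\tag{4}$$

**Lemma 8.** *Fix $q$ and $|Z|$. Consider a finite family of distributions on $Z\times[-1,1]$ whose masses $p_z$ and regression values $f_z$ do not depend on $\Delta$ and satisfy*
$$\sum_z(qp_z)^\gamma\le2,\qquad\sum_{z:\,p_z>0}p_zf_z^2\,(qp_z)^{-2r}\le1.\tag{5}$$
*For large $\Delta$, they all satisfy Assumptions 2–4 with $\sigma=1$ and $Q=R=2$. If $q=1$, they also satisfy Assumption 5 with $F=16$.*

*Proof.* Use the orthonormal basis $\{p_z^{-1/2}\mathbf 1_z:p_z>0\}$ of $L^2(\rho_X)$. In it, $L$ has entries $\sqrt{p_zp_{z'}}K(z,z')$ and converges to the invertible matrix $L_0=\operatorname{diag}(qp_z)$. By continuity, for large $\Delta$,
$$\operatorname{Tr}L^\gamma\le4,\qquad\|L^{-r}f_\rho\|_\rho\le2,\qquad L\succeq L_0/2.$$
The inequality $\mu/(\mu+t)\le(\mu/t)^\gamma$ gives $\mathcal N(t)\le4t^{-\gamma}$ for all $t$. If $q=1$, then $\psi^2\le4$ gives
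$$\|L_t^{-1/2}\psi_\omega\|_\rho^2\le8\sum_z\frac{p_z}{p_z+t}\le16t^{-\gamma}.\qquad∎$$

Fix an averaging scheme and write $\varepsilon=\hat f-f_\rho$. Let $\mathfrak R$ be the supremum of its risk over the class in Theorem 2 or in Theorem 3(b), according to the feature model. By Lemma 8, $\mathfrak R$ is at least the average risk over any finite family that obeys (5).

**Lemma 9 (Coupling term).** *Let $D$ be an integer with $1\le D\le n^*$ and $D(q/n^*)^\gamma\le1$. Then*
$$\mathfrak R\gtrsim\ell^{-3}\,q^{2r}\min\Big\{1,\frac D{n^*qM}\Big\}.$$

*Proof.* Take $|Z|=4M$. Draw $z_0,\dots,z_D$ uniformly from $Z$ and $l_1,\dots,l_D$ uniformly from $\{0,\dots,\ell\}$, all independently. Repeated points are allowed. Put
$$\rho_X=\sum_{i=1}^Dt_{l_i}\delta_{z_i}+\Big(1-\sum_{i=1}^Dt_{l_i}\Big)\delta_{z_0},\qquad y=f_\rho(x)=a\,\mathbf 1\{x=z_0\},\qquad a=\frac{q^r}2 .$$
The point $z_0$ has mass at least $7/8$. Subadditivity of $x\mapsto x^\gamma$ gives $\sum_z(qp_z)^\gamma\le1+D(q/n^*)^\gamma\le2$. The second sum in (5) is at most $2/7$. So (5) holds.

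Averaging over the prior and using its symmetry in $i$,
$$\mathfrak R\ge\tfrac12\,\mathbb E\,\varepsilon(z_0)^2+D\,\mathbb E\big[t_{l_1}\varepsilon(z_1)^2\big].\tag{6}$$
Let $\mathbb E'$ denote expectation conditional on $l_1=0$, an event of probability $1/(\ell+1)$. The first term of (6) gives
$$E_0:=\mathbb E'\varepsilon(z_0)^2\le2(\ell+1)\mathfrak R.$$

For the second term, fix all prior variables except $l_1$. Apply Lemma 7 with $\mu=\delta_{(z_1,f_\rho(z_1))}$, $\mu'=\delta_{(z_0,a)}$ and $\bar Y=\varepsilon(z_1)$. After averaging, (6) gives
$$E_1:=\mathbb E'\varepsilon(z_1)^2\le\frac{32(\ell+1)}{Dt_1}\,\mathfrak R .$$
Given $l_1=0$, the point $z_1$ is uniform and independent of $\varepsilon$. Hence $E_1=\mathbb E'\|\varepsilon\|_Z^2$, where $\|\cdot\|_Z$ is the $L^2$ norm of the uniform distribution on $Z$.

Let $\Gamma(z)$ be the sum of the squares at $z$ of a $\|\cdot\|_Z$-orthonormal basis of $V$. Then $\hat f(z)^2\le\Gamma(z)\|\hat f\|_Z^2$. Since $z_0$ is uniform and independent of $V$, (4) gives $\mathbb E'\Gamma(z_0)\le qM$. Also $\|f_\rho\|_Z=a/(2\sqrt M)$, so
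$$a\le|\varepsilon(z_0)|+\Gamma(z_0)^{1/2}\Big(\|\varepsilon\|_Z+\frac a{2\sqrt M}\Big).$$
Taking $\mathbb E'$ and applying Cauchy–Schwarz yields $a/2\le\sqrt{E_0}+\sqrt{qME_1}$. Consequently
$$\frac{a^2}8\le E_0+qME_1\lesssim\ell^3\Big(1+\frac{n^*qM}D\Big)\mathfrak R .\qquad∎$$

**Lemma 10 (Remaining terms).** *The following bounds hold.*

*(a) $\mathfrak R\gtrsim q^{s}(qM)^{-1/\gamma}$ for every $q\in[M^{\gamma-1},1]$ available in the feature model.*

*(b) $\mathfrak R\gtrsim\ell^{-5}(n^*)^{-2r}$.*

*(c) $\mathfrak R\gtrsim N^{-2r/(2r+\gamma)}$.*

*Proof.* (a) Let $|Z|=D=\lceil2qM\rceil\le3qM$ and $p=D^{-1/\gamma}/(2q)$. Since $D\ge M^\gamma$, we have $Dp\le M^{\gamma-1}/(2q)\le1/2$. Give every point mass $p$, and put the remaining mass on a uniformly chosen $z_0\in Z$. Let $y=a\mathbf 1\{x=z_0\}$ with $a=q^r/2$. Condition (5) holds because $D(qp)^\gamma\le1$ and $z_0$ has mass at least $1/2$.

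The loss is at least $pa^2$ times the squared Euclidean distance from $\mathbf 1_{z_0}$ to $V$. The mean of this squared distance is $1-\mathbb E\dim V/D\ge1/2$, by (4). So $\mathfrak R\ge pa^2/2$, which is the claim.

(b) Take $q=1$, $Z=\{z_0,z_1\}$ and $a=t_1^{r-1/2}$. For $l\ge1$, consider
$$(1-t_l)\,\delta_{(z_0,0)}+t_l\,\delta_{(z_1,\pm a)}.$$
These distributions satisfy (5). At $l=0$ the law of $\hat f$ does not depend on the sign. Hence for one of the two signs, $\bar Y=\hat f(z_1)\mp a$ has $\mathbb E_0\bar Y^2\ge a^2$. Lemma 7 gives $t_1a^2\le32\ell\,\mathfrak R$, and $t_1a^2=t_1^{2r}\gtrsim\ell^{-4}(n^*)^{-2r}$.

(c) This is the usual Assouad argument. Take $q=1$ and
$$p=\tfrac12N^{-\frac1{2r+\gamma}},\qquad D=\big\lfloor N^{\frac\gamma{2r+\gamma}}\big\rfloor,\qquad a^2=\frac{p^{s}}{4D}.$$
Give $D$ points mass $p$ each, with labels in $\{-1,1\}$ whose means $\pm a$ have independent uniform signs. Put the remaining mass on one more point, with label $0$. Since $Dp\le1/2$ and $Dp^\gamma\le1$, condition (5) holds.

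The unlabeled inputs, features and seeds carry no information on the signs. Flipping one sign gives two laws for the labeled sample with Hellinger affinity at least $(1-pa^2)^N\ge3/4$, because $Npa^2\le1/4$. By Le Cam's inequality, their overlap is at least $\frac12(3/4)^2\ge1/4$. So the mean squared error at each of the $D$ points is at least $a^2/4$. Thus $\mathfrak R\ge Dpa^2/4=p^{2r}/16$. ∎

## D Proofs of Main Results

**Proof of Theorem 1.** Apply Lemma 1. The choice of $\lambda$ gives
$$\lambda^{2r}\lesssim N^{-\frac{2r}{2r+\gamma}}+\Lambda^2(n^*)^{-2r}.$$
For the second term, $J\le\kappa^2$. Comparing $\lambda$ with $1/M$ shows that $\lambda^s/M\le\lambda^{2r}+M^{-2r}$, and $M^{-2r}\le M^{-1-s(1-\gamma)}$. The third term is bounded by Lemma 6(a). ∎

**Proof of Theorem 2.** It suffices to bound $\mathfrak R$ below by each term separately, and $\ell\lesssim\log2m$. Parts (c) and (b) of Lemma 10 give the first two terms. Part (a) with $q=M^{\gamma-1}$ gives $M^{-1-s(1-\gamma)}$. It remains to obtain the coupling term.

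If $s\ge\gamma$, apply Lemma 9 with $q=1$ and $D=\lfloor(n^*)^\gamma\rfloor$. This gives
$$\mathfrak R\gtrsim\ell^{-3}M^{-1}(n^*)^{\gamma-1}.\tag{7}$$

If $s<\gamma$, take $q=(n^*)^{1-1/\gamma}$ and $D=n^*$, so that $D(q/n^*)^\gamma=1$ and $q^s=(n^*)^{-\theta}$. When $qM\ge1$, Lemma 9 gives $\mathfrak R\gtrsim\ell^{-3}q^s/M$, as required. When $qM<1$, we have $q^s/M\le M^{-1-s}\le M^{-1-s(1-\gamma)}$, which is already covered. ∎

**Proof of Theorem 3.** For (a), use $\lambda^s\lesssim1$ and $\|v\|\lesssim1$ in Lemma 1. The risk is then $\lesssim\lambda^{2r}+M^{-1}\sup_\omega J(\omega)$, and Lemma 6(b) applies.

For (b), use only $q=1$, for which Lemma 8 also provides Assumption 5. Lemma 10 gives the terms $N^{-2r/(2r+\gamma)}$, $(n^*)^{-2r}$ and $M^{-1/\gamma}$. The proof of (7) does not use $s\ge\gamma$, so it gives the coupling term for every $r$. ∎

**Proof of Corollary 1.** Since $m\le N$, all logarithmic factors are polylogarithmic in $N$. Each term of $\mathcal T_1$ and $\mathcal T_2$ has the order of a power of $\bar N$. Comparing these powers with $\bar N^{-2r}$ gives the stated inequalities. Theorems 2 and 3(b) give necessity. Theorems 1 and 3(a) give sufficiency when the inequalities are strict. ∎
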